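# A CONVERGENCE CRITERION FOR THE MOST VISITED STATE IN DISCRETE STOCHASTIC OPTIMIZATION OVER INFINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when constant temperature simulated annealing, with the most visited state as its estimate of the optimal solution, converges almost surely on a countably infinite feasible set. We assume a connected symmetric neighborhood structure of bounded degree, finitely many global minimizers, noise with a uniform exponential moment, and sample sizes whose reciprocals are summable. The search need not have a stationary distribution. It converges if and only if the noiseless chain is recurrent and its Gaussian free field, multiplied by the square root of the Gibbs weight, almost surely has a majorant of finite energy. For local search on $\mathbb Z^d$ at temperature $T$, with an objective that is radially nondecreasing up to a bounded term, the criterion becomes a series test. The critical growth is $T\log\log|x|$ for $d=1,2$, and $T[(d-2)\log|x|+\log\log\log|x|]$ for $d\ge3$. We also treat nearest neighbor search on $\mathbb Z$ without monotonicity, and show that the possible sets of successful temperatures are exactly the countable unions of closed sets.

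## 1 INTRODUCTION

Suppose that we wish to solve

$$\min_{x\in\mathcal S}f(x),\qquad f(x)=E[h(x,Y_x)],\tag{1}$$

where $\mathcal S$ is countable and $f$ is accessible only through simulated observations of $h(x,Y_x)$. Alrefaei and Andradóttir (1995, 1999) proposed running simulated annealing at a fixed temperature $T$, with sample means in place of function values. They report the state visited most often, an estimate introduced by Andradóttir (1995, 1996). When $\mathcal S$ is finite, the neighborhoods are symmetric, and the sample sizes tend to infinity, the fraction of time spent at $x$ has a limit proportional to the Gibbs weight $e^{-f(x)/T}$. The reported state is therefore eventually optimal.

Many decision variables, such as buffer sizes and inventory levels, have no natural upper bound. On an infinite set the Gibbs weights may have an infinite sum, and then there is no stationary distribution. However, the estimate uses only the ranking of the visit counts. If the noiseless search is recurrent, a global minimizer eventually overtakes any one inferior state. We ask when it overtakes all of them at once.

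Earlier work on infinite feasible sets concerns other methods. Andradóttir (1995) and Hong and Nelson (2006) obtain convergence to local optimizers, while Andradóttir (2006) obtains global convergence by using accumulated estimates of the objective function. Medina-Aguayo, Lee, and Roberts (2016) give stability conditions for noisy Metropolis chains whose noiseless versions are geometrically ergodic.

The most visited state has also been studied in probability theory, beginning with Erdős and Révész (1984). For simple random walk on $\mathbb Z$, Bass and Griffin (1985) proved that it escapes to infinity. The work closest to ours concerns certain null recurrent walks in random environments on Galton–Watson trees. Hu and Shi (2015) showed that the most visited states of such walks can be tight. Chen, de Raphélis, and Hu (2018) found a transition between almost sure boundedness and unboundedness by estimating the tail of the largest visit count in an excursion. We use the same random variable, but without a branching structure to compute with.

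In this paper we give a necessary and sufficient condition for almost sure convergence. We assume connected symmetric neighborhoods of bounded size, finitely many minimizers, a uniform exponential moment for the noise, and sample sizes $K_m$ with $\sum1/K_m<\infty$. The main step holds for every irreducible recurrent reversible chain. It compares the largest local time in one excursion, from both sides, with the maximum of an *independent* squared Gaussian field over the states that the excursion visits. Marcus and Rosen (1992) and Ding, Lee, and Peres (2012) related the regularity of local times, and cover times, to this field on a fixed set. That does not decide our question, because the relevant maximum over all of $\mathcal S$ is always infinite. To our knowledge, the comparison over the visited set and the resulting tests are new.

Section 2 describes the algorithm and collects standard facts. Section 3 proves the criterion and shows that it is unaffected by bounded changes in $f$. Section 4 applies it to integer lattices and to the choice of temperature, and Section 5 concludes.

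## 2 THE CONSTANT TEMPERATURE ALGORITHM

Throughout, $\mathcal S$ is countably infinite, $T>0$ is fixed, and $\mathcal S^*$ is the set of global minimizers of $f$. The letter $C$ denotes a finite positive constant that may change from line to line, and $\asymp$ means that a ratio is bounded above and below by such constants. A maximum over the empty set is zero.

**Definition 1** *Candidates are generated by a stochastic matrix $R$ on $\mathcal S$ with zero diagonal. The neighborhood of $x$ is $N(x)=\{y:R(x,y)>0\}$.*

**Assumption 1** *The matrix $R$ is symmetric and irreducible, and $\Delta=\sup_x|N(x)|$ is finite.*

**Assumption 2** *The set $\mathcal S^*$ is finite and nonempty.*

**Assumption 3** *For some $\alpha>0$, $\sup_xE\exp(\alpha|h(x,Y_x)-f(x)|)<\infty$. The sample sizes $K_m$ are positive integers with $\sum_m1/K_m<\infty$.*

The following is the method of Alrefaei and Andradóttir (1995).

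**Algorithm 1**

**Step 0:** *Choose $X_0\in\mathcal S$ and put $m=0$.*

**Step 1:** *With $x=X_m$, draw a candidate $z$ from $R(x,\cdot)$.*

**Step 2:** *Form sample means $\bar f_m(x)$ and $\bar f_m(z)$ from $K_m$ new independent observations at each of the two states.*

**Step 3:** *Put $X_{m+1}=z$ with probability $\exp(-[\bar f_m(z)-\bar f_m(x)]^+/T)$, and $X_{m+1}=x$ otherwise.*

**Step 4:** *Increase $m$ by one. Report a state $X_m^*$ that maximizes $V_m(y)=\#\{i\le m:X_i=y\}$, and return to Step 1.*

The rule for breaking ties will not matter. We say that the algorithm *converges* if, almost surely, $X_m^*\in\mathcal S^*$ for all large $m$.

Fix any state $o$, and let

$$\mu(x)=e^{-[f(x)-f(o)]/T},\qquad c(x,y)=R(x,y)\min\{\mu(x),\mu(y)\}.$$

The *noiseless chain* $\{W_n\}$ has transition probabilities $P(x,y)=c(x,y)/\mu(x)$ for $y\ne x$, and otherwise stays at $x$. We regard the $c(x,y)$ as conductances, write $r(x,y)$ for effective resistance, and define the *energy* of $u:\mathcal S\to\mathbb R$ by

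$$\mathcal E(u)=\tfrac12\sum_{x,y}c(x,y)[u(x)-u(y)]^2.$$

**Definition 2** *Let $W_0=o$ and $\tau=\inf\{n\ge1:W_n=o\}$. The path $(W_n)_{n<\tau}$ is called a cycle. Let $\nu(x)$ be its number of visits to $x$, and put*

$$M=\sup_x\nu(x),\qquad \mathcal C=\{x\ne o:\nu(x)>0\}.$$

**Definition 3** *Suppose that the noiseless chain is recurrent. Let $\mu(y)G(x,y)$ be the expected number of visits to $y$ before hitting $o$, starting from $x$. The Gaussian free field $\eta$ is the centered Gaussian process on $\mathcal S$ with covariance $G$. We take it to be independent of the chain.*

We use standard facts about networks, for which see Lyons and Peres (2016). The chain is recurrent if and only if finitely supported functions with $u(o)=1$ can have arbitrarily small energy. In that case $E\nu(x)=\mu(x)$, $\eta(o)=0$, and $E[\eta(x)-\eta(y)]^2=r(x,y)$. Moreover, for finitely supported $a$ and for $H\subset\mathcal S\setminus\{o\}$,

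$$\sum_{x,y}a(x)a(y)G(x,y)=\sup\Big\{\Big[\sum_xa(x)u(x)\Big]^2:u(o)=0,\ \mathcal E(u)\le1\Big\},\tag{2}$$

$$P\{\mathcal C\cap H\ne\emptyset\}=\min\{\mathcal E(u):u(o)=0,\ u\ge1\text{ on }H\}.\tag{3}$$

Equation (3) is the Dirichlet principle. It extends from finite to infinite $H$ by monotone limits.

We also use three facts about Gaussian processes (Ledoux and Talagrand 1991, Chapter 3). Fernique's theorem says that a measurable seminorm of a centered Gaussian process has a finite second moment if it is almost surely finite. The other two are the following bounds for a centered Gaussian vector with $n\ge2$ coordinates, the lower one being Sudakov's:

$$C^{-1}(\log n)\min_{i\ne j}E(g_i-g_j)^2\le E\max_ig_i^2\le C(\log n)\max_iEg_i^2.\tag{4}$$

## 3 THE CONVERGENCE CRITERION

Our main result is the following.

**Theorem 1** *Under Assumptions 1, 2, and 3, the following are equivalent.*

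*(a) Algorithm 1 converges.*

*(b) $EM<\infty$.*

*(c) The noiseless chain is recurrent, and almost surely there is a function $\psi$ with $\mathcal E(\psi)<\infty$ such that $\sqrt{\mu(x)}\,|\eta(x)|\le\psi(x)$ for all $x$.*

*If these conditions fail, then $\{X_m^*\}$ almost surely takes infinitely many values. The equivalence of (b) and (c) requires only Assumption 1.*

Since $M\le\tau$, summable Gibbs weights are sufficient for convergence. The majorant in (c) can never be a constant. Indeed, for $x\ne o$ the conditional variance of $\eta(x)$ given the other values is at least $1/\mu(x)$, so $\sqrt\mu\,|\eta|$ is almost surely unbounded.

We begin with the comparison that connects (b) and (c). Give each visit of the noiseless chain an independent exponential duration with mean one. The *local time* $\ell(x)$ is the total duration of the cycle's visits to $x$, divided by $\mu(x)$.

**Theorem 2** *Consider any irreducible recurrent chain on a countable set that is reversible with respect to $\mu$. For arbitrary weights $a(x)\ge0$, let*

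$$A=\max_{x\in\mathcal C}a(x)\ell(x),\qquad B=\max_{x\in\mathcal C}a(x)\eta(x)^2/2.$$

*Then, for every $t>0$,*

$$P\{A>2t\}\le4P\{B>t\},\qquad P\{B>2t\}\le2P\{A>t\}.$$

**Proof.** Put $\Theta=\ell+\eta^2/2$ on $\mathcal S\setminus\{o\}$. Fix $x\ne o$. On the event $\{x\in\mathcal C\}$, let $\omega_x$ be the path, with its durations, up to the first arrival at $x$. We first prove the following claim.

*Given $x\in\mathcal C$, the ratio $\ell(x)/\Theta(x)$ has the Beta$(1,\frac12)$ distribution and is independent of the pair $(\omega_x,\Theta)$.*

Let $\ell'$ be the local times accumulated from the first arrival at $x$ until the return to $o$. Given $x\in\mathcal C$, the objects $\omega_x$, $\ell'$, and $\eta$ are independent. Also $\ell(x)=\ell'(x)$ is exponential with mean $g=G(x,x)$.

Let $\lambda\ge0$ be supported in a finite set $F\subset\mathcal S\setminus\{o\}$ containing $x$, and write $\langle\lambda,u\rangle=\sum_y\lambda(y)u(y)$. Given $\ell'(x)=s$, the excursions from $x$ back to $x$ form a homogeneous Poisson process on $[0,s]$. The final passage to $o$ is independent of these excursions and of $s$. Hence

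$$E\big[e^{-\langle\lambda,\ell'\rangle}\mid\ell'(x)=s\big]=\kappa e^{-s\Phi},\tag{5}$$

where $\kappa$ comes from the final passage, and neither $\kappa$ nor $\Phi$ depends on $s$.

Suppose that the chain, started at $x$ and stopped at $o$, is also killed at rate $\lambda(y)$ per unit of local time at $y$. Its local time at $x$ then exceeds $s$ with probability $e^{-s/g-s\Phi}$. Its Green function $G_\lambda$ therefore satisfies $1/G_\lambda(x,x)=1/g+\Phi$. Decomposing at the killing time gives $G=G_\lambda+G_\lambda\Lambda G$, where $\Lambda=\operatorname{diag}(\lambda)$. Thus $G_\lambda=(G^{-1}+\Lambda)^{-1}$ as matrices indexed by $F$.

This last matrix is also the covariance of $\eta$ on $F$ after its density is multiplied by $e^{-\langle\lambda,\eta^2\rangle/2}$ and normalized. Dividing the new marginal density of $\eta(x)$ by the old one gives

$$E\big[e^{-\langle\lambda,\eta^2\rangle/2}\mid\eta(x)^2/2=s'\big]=\kappa'e^{-s'\Phi},\tag{6}$$

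with the same $\Phi$ as in (5) and with $\kappa'$ independent of $s'$.

The product of (5) and (6) depends on $(s,s')$ only through $s+s'$. Since $\lambda$ is arbitrary, so does the conditional law of the whole field $\ell'+\eta^2/2$. Now $\ell'(x)$ and $\eta(x)^2/2$ are independent gamma variables with common scale $g$ and shapes $1$ and $\frac12$. The ratio of the first to their sum is therefore Beta$(1,\frac12)$ and independent of the sum. It follows that the ratio is independent of the field $\ell'+\eta^2/2$. Adding the local times of $\omega_x$, which vanish at $x$, proves the claim.

Let $D_x$ be the event that $x$ is the first state of $\mathcal C$, in order of arrival, with $a(x)\Theta(x)>2t$. These events partition an event $D$ that contains both $\{A>2t\}$ and $\{B>2t\}$. Given $x\in\mathcal C$, the event $D_x$ is determined by $(\omega_x,\Theta)$. So given $D_x$, the ratio $\ell(x)/\Theta(x)$ is at least $\frac12$ with probability $2^{-1/2}$. When it is, $A>t$, and when it is not, $B>t$. Summing over $x$,

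$$P\{A>t\}\ge2^{-1/2}P(D),\qquad P\{B>t\}\ge(1-2^{-1/2})P(D).\qquad\square$$

The agreement of the exponents in (5) and (6) is a form of the generalized second Ray–Knight theorem of Eisenbaum et al. (2000). The beta splitting of local time is familiar from the theory of Markov loops (Le Jan 2011). What we add is its use at the first visited state where the combined field is large.

The proof of Theorem 1 requires three lemmas. The first removes the noise by an absolute continuity argument in the manner of Kakutani (1948).

**Lemma 1** *Under Assumptions 1 and 3, one can select a random subsequence of $\{X_m\}$ whose law is absolutely continuous with respect to that of the noiseless chain with some initial distribution, and which has the following properties. Let $V'_m(x)$ count the selected visits to $x$ up to iteration $m$. Almost surely:*

*(i) for some finite $b$, $V'_m(x)\le V_m(x)\le2V'_m(x)+b$ for all $m$ and $x$;*

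*(ii) $V_m(x)/V'_m(x)\to1$ for every state $x$ that is visited infinitely often.*

**Proof.** Let $P_m$ be the transition matrix at iteration $m$, and let $\xi$ be the error in $[\bar f_m(y)-\bar f_m(x)]/T$. By Assumption 3, there are $m_0$ and $\epsilon_m=CK_m^{-1/2}$ such that, for all $m\ge m_0$ and all $x,y$,

$$E|\xi|\le\epsilon_m\le\tfrac12,\qquad Ee^{-\xi}\le1+\epsilon_m^2.$$

The acceptance probability is $E\min\{1,ve^{-\xi}\}$ with $v=\mu(y)/\mu(x)$. It is at least $\min\{1,v\}(1-E|\xi|)$. By Jensen's inequality it is at most $\min\{1,vEe^{-\xi}\}$, a bound also used by Medina-Aguayo, Lee, and Roberts (2016). Thus

$$(1-\epsilon_m)P(x,y)\le P_m(x,y)\le(1+\epsilon_m^2)P(x,y),\qquad y\ne x.\tag{7}$$

Put

$$\theta_m(x)=\Big[1-\frac{1-P_m(x,x)}{1-P(x,x)}\Big]^+\le\epsilon_m,$$

and define $Q_m$ by $P_m(x,\cdot)=\theta_m(x)\delta_x+(1-\theta_m(x))Q_m(x,\cdot)$. If $\theta_m(x)>0$, then $Q_m(x,x)=P(x,x)$. Otherwise (7) gives

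$$0\le P(x,x)-Q_m(x,x)\le\min\{\epsilon_m^2,P(x,x)\}.$$

In both cases $Q_m(x,\cdot)$ is a probability distribution that vanishes wherever $P(x,\cdot)$ does. Using (7) for the terms with $y\ne x$,

$$\sum_{y:P(x,y)>0}\frac{[Q_m(x,y)-P(x,y)]^2}{P(x,y)}\le C\epsilon_m^2.\tag{8}$$

From iteration $m_0$ on, generate the search as follows. With probability $\theta_m(X_m)$, declare the iteration idle and repeat the current state. Otherwise use $Q_m$. Select $X_{m_0}$ and the states produced by iterations that are not idle.

Compare this process, including its idle marks, with the one in which $P$ replaces $Q_m$. By (8), the likelihood ratios have second moments at most $\prod_m(1+C\epsilon_m^2)<\infty$. The first law is therefore absolutely continuous with respect to the second. Under the second, the selected states form the noiseless chain.

Since $\sum\epsilon_m\epsilon_{m+1}<\infty$, only finitely many pairs of consecutive iterations are both idle, which gives (i). The conditional probability that the $i$th iteration begun at $x$ is idle tends to zero with $i$. The strong law for bounded martingale differences then gives (ii). $\square$

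**Lemma 2** *Under Assumption 1, the largest visit count of the noiseless chain tends to infinity almost surely. If $EM<\infty$, then the chain is recurrent and $E\log\tau<\infty$.*

**Proof.** Every $x$ has a neighbor $y$ with $R(x,y)=R(y,x)\ge1/\Delta$. While each of these two states proposes the other, the chain stays in $\{x,y\}$. Thus, given the past, a block of $2k$ consecutive states contains $k$ visits to one state with probability at least $\Delta^{-2k}$.

The first $n_k=2k^2\Delta^{2k}$ states comprise $k\Delta^{2k}$ such blocks. They therefore contain $k$ visits to one state with probability at least $1-e^{-k}$. This proves the first assertion and shows that

$$P\{\tau\ge n_k\}\le P\{M\ge k\}+e^{-k}.$$

Summing over $k$ and using $\log n_k\le Ck$ proves the second. $\square$

For a deterministic function $g$, define the seminorm $\|g\|=(E\max_{x\in\mathcal C}g(x)^2)^{1/2}$, which may be infinite. The next lemma is a version of the capacitary inequality of Maz'ya (2011), proved by his truncation argument.

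**Lemma 3** *If the noiseless chain is recurrent, then $\|g\|<\infty$ if and only if $|g|$ has a majorant of finite energy.*

**Proof.** Let $H_k=\{x\ne o:|g(x)|>2^k\}$ for $k\ge0$, and let $u_k$ attain the minimum in (3) for $H_k$. Then $\|g\|<\infty$ if and only if $\sum_k4^k\mathcal E(u_k)<\infty$.

If this sum is finite, put $\psi=1+|g(o)|+\sup_k2^{k+1}|u_k|$. This function is finite because $u_k(x)^2\le G(x,x)\mathcal E(u_k)$ by (2). It majorizes $|g|$, and $\mathcal E(\psi)\le\sum_k4^{k+1}\mathcal E(u_k)$.

Conversely, suppose that $|g|\le\psi$, and put $\psi_k=\min\{[\psi-2^k]^+,2^k\}$. Whenever $2^k\ge\psi(o)$, the function $2^{-k}\psi_k$ is admissible in (3) for $H_{k+1}$, so $4^k\mathcal E(u_{k+1})\le\mathcal E(\psi_k)$. Along any edge, the absolute increments of the $\psi_k$ sum to at most that of $\psi$. Hence $\sum_k\mathcal E(\psi_k)\le\mathcal E(\psi)$. $\square$

**Proof of Theorem 1.** Suppose that (b) holds. By Lemma 2, the noiseless chain reaches $o$ and then runs through independent finite cycles. For finite $F$, let $M_F=\sup_{x\notin F}\nu(x)$. Dominated convergence gives $EM_F\to0$ as $F\uparrow\mathcal S$. Choose a finite $F\supset\mathcal S^*$ with $EM_F<\mu^*/2$, where $\mu^*=\max_x\mu(x)$. The strong law for cycles and the absolute continuity in Lemma 1 give, almost surely,

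$$\frac{V'_m(x)}{V'_m(o)}\to\mu(x)\quad(x\in F),\qquad\limsup_m\ \sup_{x\notin F}\frac{V'_m(x)}{V'_m(o)}<\frac{\mu^*}2.$$

Replacing $V'_m(x)$ by $V_m(x)$ in the numerators preserves the first limits and at most doubles the second. This proves (a).

Suppose that (b) fails. We claim that for every finite $F$, almost surely,

$$\limsup_m\frac{\max_xV'_m(x)}{1+\max_{x\in F}V'_m(x)}=\infty.\tag{9}$$

It suffices to check this for the noiseless chain. If the chain is transient, the denominator stays bounded, and Lemma 2 applies. If it is recurrent, the denominator after $n$ cycles is $O(n)$. The cycle maxima $M_n$ are independent copies of $M$, so $EM=\infty$ and the Borel–Cantelli lemma give $\limsup M_n/n=\infty$. This proves (9).

By Lemma 1(i), $X_m^*$ then lies outside every finite set infinitely often. In particular (a) fails, since $\mathcal S^*$ is finite.

Both (b) and (c) imply recurrence, so in comparing them we may assume it. Let $L=\max_{x\in\mathcal C}\mu(x)\ell(x)$. Given the discrete path $W$, each $\mu(x)\ell(x)$ is a gamma variable with shape $\nu(x)$ and scale one. Therefore $E[e^{L/2}\mid W]\le\tau2^M$, and Jensen's inequality gives

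$$M-1\le E[L\mid W]\le2M+2\log\tau.$$

By Lemma 2, $EM<\infty$ if and only if $EL<\infty$. Theorem 2 with $a=\mu$ now shows that

$$EM<\infty\iff E\Gamma<\infty,\qquad\text{where }\ \Gamma=E\Big[\max_{x\in\mathcal C}\mu(x)\eta(x)^2\ \Big|\ \mathcal C\Big].\tag{10}$$

Finally, $E\Gamma=E\|\sqrt\mu\,\eta\|^2$. By Fernique's theorem, this is finite if and only if $\|\sqrt\mu\,\eta\|<\infty$ almost surely. By Lemma 3, that is condition (c). $\square$

A bounded change in $f$ can create infinitely many local minima and alter the routes that long cycles take, so its effect on (b) is not evident. Condition (c) shows that it has none.

**Corollary 1** *Consider two problems on the same set, at the same temperature, that satisfy Assumptions 1, 2, and 3. Suppose that $f-\tilde f$ is bounded and that $\mathcal E\asymp\tilde{\mathcal E}$, as then happens whenever $R\asymp\tilde R$. Algorithm 1 converges for both problems or for neither. Under Assumption 1 alone, condition (b) holds for both or for neither.*

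**Proof.** By the energy criterion, both chains are recurrent or both are transient. Assume that they are recurrent. The functions $g$ for which $\sqrt\mu\,|g|$ has a majorant of finite energy form a vector space, which is the same for the two problems.

By (2), $CG-\tilde G$ is a covariance for some $C$. Let $\zeta$ be a centered Gaussian field with this covariance, independent of $\tilde\eta$. Both $\tilde\eta+\zeta$ and $\tilde\eta-\zeta$ have the law of $\sqrt C\eta$. If $\eta$ almost surely belongs to the vector space, then so do these two fields, and so does their average $\tilde\eta$. The converse follows by symmetry. $\square$

## 4 APPLICATION OF THE CRITERION

We now turn the criterion into explicit tests, taking $o=0$ throughout. On the integers, no regularity of $f$ is needed.

**Theorem 3** *Let $\mathcal S=\mathbb Z$ and $R(x,x\pm1)=\frac12$, and let Assumptions 2 and 3 hold. Let $s(x)$ be the sum of $e^{f(y)/T}$ over the integers $y$ between $0$ and $x$, inclusive. Algorithm 1 converges if and only if*

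$$\sum_j\max\big\{e^{-f(x)/T}:2^j\le s(x)<2^{j+1}\big\}<\infty.\tag{11}$$

**Proof.** We show that (11) is equivalent to (b) whenever $f$ is bounded below. In that case $r(0,x)\asymp s(x)\to\infty$ for $x\ne0$, so the chain is recurrent.

Call the sets appearing in (11) *classes*. Replacing $s$ by a comparable function does not affect convergence of the series, since each old class meets boundedly many new ones, and conversely. We may therefore work with

$$I_j=\{x:2^j\le r(0,x)<2^{j+1}\},\qquad a_j=\max_{x\in I_j}\mu(x).$$

A cycle stays on one side of $0$, and it reaches $x$ with probability $1/r(0,x)$. So it meets $I_j$ with probability at most $2^{1-j}$. On each side, $\eta$ is a Brownian motion evaluated at the times $r(0,x)$. Doob's inequality gives $E\max_{I_j}\eta^2\le2^{j+4}$. By independence, $E\Gamma\le32\sum_ja_j$.

For nonempty $I_j$, let $x_j$ attain $a_j$. Let $D_j$ be the event that the cycle reaches $x_j$ but no state with $r(0,x)\ge2^{j+2}$. Then $P(D_j)\ge2^{-j-1}-2^{-j-2}$. On $D_j$ we have $\Gamma\ge a_jE\eta(x_j)^2\ge2^ja_j$. At most two of the $D_j$ occur together, so $E\Gamma\ge\frac18\sum_ja_j$. Now apply (10). $\square$

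Next we consider $\mathbb Z^d$ with the maximum norm $|x|$. The neighborhoods allowed below include the infinite versions of both structures in the experiments of Alrefaei and Andradóttir (1995). The objective may have infinitely many local minima.

**Theorem 4** *Let $\mathcal S=\mathbb Z^d$, and let Assumptions 1, 2, and 3 hold. Suppose that $R$ has bounded range and is bounded away from zero on nearest neighbor pairs. Suppose also that $f(x)-\phi(|x|)$ is bounded for some nondecreasing $\phi$.*

*If $d=1$ or $d=2$, Algorithm 1 converges if and only if*

$$\sum_{n\ge1}\frac{e^{-\phi(n)/T}}n<\infty.\tag{12}$$

*If $d\ge3$, it converges if and only if*

$$\sum_{n\ge1}\frac1{n\,\sigma(n)}<\infty,\qquad\text{where }\ \sigma(n)=\sum_{k=1}^nk^{1-d}e^{\phi(k)/T}.\tag{13}$$

**Proof.** We test condition (b). A shortest lattice path between neighbors $x$ and $y$ has bounded length, and its states have norm at most $\max\{|x|,|y|\}$. Each lattice edge lies on boundedly many such paths. By the Cauchy–Schwarz inequality along these paths, $\mathcal E$ is comparable to the energy for the objective $\phi(|x|)$ with uniform nearest neighbor proposals. By Corollary 1, we need only treat that problem, and we may take $\phi(0)=0$.

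Put $w(n)=e^{-\phi(n)/T}\le1$ and $w_j=w(2^j)$, and use the notation $\sigma$ in every dimension. Condition (12) is equivalent to $\sum_jw_j<\infty$.

*Dimension one.* We may form the classes in (11) with $\sigma(|x|)$ in place of $s(x)$. Since $\sigma(2n)\ge2\sigma(n)$, the points $2^i$ lie in different classes. Thus (11) implies (12).

Conversely, let $n$ be the smallest positive point of class $j$. The term of that class is $w(n)\le n/\sigma(n)\le n2^{-j}$. If $2^i\le n<2^{i+1}$ with $i\ge1$, then $2^{j+1}>\sigma(2^i)\ge2^{i-1}/w_{i-1}$. The terms of all such classes therefore sum to at most $16w_{i-1}$. Thus (12) implies (11).

*Two estimates for $d\ge2$.* Let $\rho=\sup_{n<\tau}|W_n|$. Then $P\{\rho\ge n\}$ is the effective conductance between $0$ and $\{|x|=n\}$, and

$$P\{\rho\ge n\}\asymp1/\sigma(n).\tag{14}$$

Indeed, $O(k^{d-1})$ edges have their farther endpoint at norm $k$, and each has conductance $w(k)/(2d)$. The Nash-Williams inequality, applied to the cuts between successive spheres, gives the upper bound. For the lower bound, apply Thomson's principle to the unit flow along a lattice path that follows a uniformly random ray. This flow is $O(k^{1-d})$ on each of those edges.

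All conductances in the box of radius $|x|$ are at least $\mu(x)/(2d)$. From any point of this box, send a unit flow to the uniform distribution on the box along lattice approximations of straight segments. An edge at distance $k$ from the source carries $O((1+k)^{1-d})$. Subtracting the flows from $0$ and from $x$ gives

$$\mu(x)r(0,x)\le C\sum_{k=1}^{2|x|}k^{1-d}.$$

Since $|\mathcal C|\le(2\rho+1)^d$, the upper bound in (4) gives, when the chain is recurrent,

$$\Gamma\le C\log^2(2+\rho)\quad(d=2),\qquad\Gamma\le C\log(2+\rho)\quad(d\ge3).\tag{15}$$

*Dimension three or more.* By (14), condition (13) is equivalent to $E\log(2+\rho)<\infty$. This implies recurrence, and then (b) by (15) and (10). Conversely, (b) implies it by Lemma 2, since $\rho\le\tau$.

*Dimension two.* For $j\ge1$,

$$\frac j{4w_{\lfloor j/2\rfloor}}\le\sigma(2^j)\le\frac{j+1}{w_j}.\tag{16}$$

In particular the chain is recurrent. If $\sum w_j<\infty$, then (14) and (16) give $\sum_jjP\{\rho\ge2^j\}<\infty$. Hence $E\Gamma<\infty$ by (15).

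For the converse, let $j\ge2$, $n=2^j$, and $l=\lfloor\sqrt n\rfloor$. If $\rho\ge2n$, the cycle contains states $x_1,\dots,x_l$ with $|x_i|=n+il$. These are at mutual distance at least $l$, and $\mu(x_i)\ge w_{j+1}$. Within distance $l$ of $x_i$, all conductances are at most $w_j$. The Nash-Williams inequality for the square cuts around $x_i$ gives

$$r(x_i,x_{i'})\ge\frac{\log l}{Cw_j},\qquad i'\ne i.$$

The lower bound in (4) therefore yields a constant $\delta>0$ such that

$$\Gamma\ge2\delta j^2\,w_{j+1}/w_j\qquad\text{on }\{\rho\ge2^{j+1}\}.\tag{17}$$

Let $q\ge2$ be a power of two. Either $w_{2q}\le2^{-q}$, or $w_{j+1}\ge w_j/2$ for some $j$ with $q\le j<2q$. In the second case, (17), (14), and (16) give

$$P\{\Gamma\ge\delta q^2\}\ge P\{\rho\ge2^{2q}\}\ge\frac{w_{2q}}{Cq}.$$

In either case,

$$q\,w_{2q}\le q2^{-q}+Cq^2P\{\Gamma\ge\delta q^2\}.$$

If $E\Gamma<\infty$, the right side is summable over powers of two. Cauchy condensation then gives $\sum_jw_j<\infty$. $\square$

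The orders in (15) are those found by Erdős and Taylor (1960) for the largest visit count of simple random walk. Table 1 evaluates the tests for three families. In particular, under the conditions of Theorem 4 the algorithm fails for every bounded objective, however deep its global minimum.

Table 1: Consequences of Theorem 4, for $a>0$

| Dimension | $\phi(n)$ for large $n$ | Converges exactly when | Gibbs weights summable |
|---|---|---|---|
| $d=1,2$ | $a\log\log n$ | $a>T$ | never |
| $d\ge3$ | $a\log n$ | $a>(d-2)T$ | exactly when $a>dT$ |
| $d\ge3$ | $(d-2)T\log n+a\log\log\log n$ | $a>T$ | never |

In Theorem 4, lowering the temperature preserves convergence. This agrees with the preference for low temperatures in the experiments of Alrefaei and Andradóttir (1995). For general objectives no such rule holds.

**Theorem 5** *For any problem satisfying Assumptions 1, 2, and 3, the set of temperatures at which Algorithm 1 converges is a countable union of closed subsets of $(0,\infty)$. Every such union occurs for nearest neighbor search on $\mathbb Z$, with an objective that has a unique global minimizer and tends to infinity.*

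**Proof.** The expected largest count among the first $\min\{n,\tau\}$ states of a cycle is continuous in $T$, being a finite sum over paths. Its supremum over $n$ is $EM$. Each set $\{T:EM\le k\}$ is therefore closed, which proves the first assertion.

For the second, write $\beta=1/T$. The values of $\beta$ at which convergence is to fail form a set $U=\bigcap_kU_k$, where $(0,\infty)=U_1\supset U_2\supset\cdots$ are open. In each component of each $U_k$, take an increasing sequence $(t_i)_{i\in\mathbb Z}$ tending to the two endpoints. Pair $[t_i,t_{i+1}]$ with $(t_{i-1},t_{i+2})$. List all these pairs, over all $k$, as $J_n\subset(a_n,b_n)$ for $n\ge1$. A point of $U$ lies in infinitely many $J_n$. A point outside $U$ lies in only finitely many $(a_n,b_n)$.

Set $f(0)=0$ and $f(-x)=f(x)$, and divide the positive integers into consecutive blocks. To define block $n$, write $a=a_n$, $b=b_n$, and $l=\lceil e^{nb}\rceil$, and let $H\ge n$ be chosen below. A plateau is a run of states on which $f$ is constant. The block consists of the following, in order:

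1. a plateau of height $H$ and length $8^{l+1}\lceil e^{H(a+b)}\rceil$;
2. a plateau of height $3H$ and length $8^{l+1}$;
3. for $i=1,\dots,l$, a plateau of height $2H$ and length $8^i\lceil e^{Hb}\rceil$, followed by a single state of height $n$, called the $i$th well.

Let $s_0$ be the value of $s$ at the end of the second plateau, and let $q=\lceil e^{Hb}\rceil e^{2H\beta}$. At the $i$th well,

$$s_0+8^iq\le s\le s_0+2\cdot8^iq.\tag{18}$$

If $\beta\le a$, the first plateau ensures that $s_0\ge2\cdot8^lq$. If $\beta\ge b$, the second does. So for $\beta\notin(a,b)$ the wells occupy at most two classes, and they contribute at most $2e^{-\beta n}$ to (11).

On the other hand, $s_0/q\to0$ uniformly on $J_n$ as $H\to\infty$, with the earlier blocks fixed. Take $H$ so large that $s_0\le q$ on $J_n$. For $\beta\in J_n$, (18) then puts the wells in $l$ different classes. The terms of these classes sum to at least $le^{-\beta n}\ge1$.

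Finally, for $\beta\in[1/n,n]$ the plateau states of the block occupy $O(H)$ classes, and each has weight at most $e^{-H/n}$. Increase $H$ until they contribute at most $2^{-n}$ for all such $\beta$.

If $\beta\notin U$, all but finitely many blocks contribute at most $2e^{-\beta n}+2^{-n}$, so (11) holds. If $\beta\in U$, every tail of the series is at least one, so (11) fails. Theorem 3 completes the proof. $\square$

For example, there is an objective for which the algorithm converges exactly when $T>1$, and another for which it converges exactly when $T$ is rational.

## 5 CONCLUSION

Under Assumptions 1, 2, and 3, we have characterized the problems on infinite feasible sets for which the most visited state of constant temperature simulated annealing is almost surely eventually optimal. The condition lies strictly between recurrence and positive recurrence of the noiseless chain. It is stable under bounded changes in the objective and comparable changes in the proposal probabilities, but it need not be monotone in the temperature.

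Our condition $\sum1/K_m<\infty$ allows sample sizes of order $m\log^2m$, but it is stronger than the condition $K_m\to\infty$ that suffices on finite sets. We have not determined the slowest growth of $K_m$ for which Theorem 1 remains true, nor how many iterations the estimate needs to settle. Both questions deserve further study.
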